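\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper, left=2.5cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\bH}{\mathbf H_\omega}
\newcommand{\bC}{\mathbf C_\omega}
\newcommand{\bD}{\mathbf D_\omega}

\begin{document}

\title{\textbf{An Elementary Proof of the Error Bound and the Dichotomy for
Simultaneous Projections with Infinitely Many Subspaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reich and Zalas found the optimal error bound for the simultaneous projection
method with countably many closed subspaces of a real Hilbert space. They also
showed that the method either converges linearly for all weights or converges
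arbitrarily slowly for all weights. We give a short, self-contained proof of
these results. It uses no theorem on alternating projections, and it needs
neither the spectral theorem nor the open mapping theorem. The proof also gives a
criterion in which the weights do not appear: convergence is linear exactly when
finitely many of the orthogonal complements add up to the orthogonal complement
of the intersection. The polynomial and super-polynomial rates are recovered as
well.

\bigskip
\noindent\textbf{Key words and phrases:} Arbitrarily slow convergence;
Friedrichs angle; Optimal error bound; Simultaneous projection method

\bigskip
\noindent\textbf{2020 Mathematics Subject Classification:} 41A25, 41A65, 46C05.
\end{abstract}

\section{Introduction}

Throughout, $\mathcal H$ is a real Hilbert space with inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $r$ is a positive integer
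or $\infty$. We are given closed linear subspaces $\{M_i\}_{i=1}^r$ of
$\mathcal H$ with intersection $M$. The orthogonal projection onto a closed
subspace $N$ is written $P_N$, and $\Omega_r$ is the set of all families
$\omega=\{\omega_i\}_{i=1}^r$ of positive weights with sum one. Our subject is
the speed at which the powers of the \emph{simultaneous projection operator}
\begin{equation}
  T_\omega:=\sum_{i=1}^r\omega_iP_{M_i}
\end{equation}
approach $P_M$. We first describe what is known and then explain how the proofs
can be shortened.

\subsection{Related Work}

Suppose that $T_\omega^kx\to P_Mx$ for every $x\in\mathcal H$. The convergence is
called \emph{linear} if $\|T_\omega^k-P_M\|\le cq^k$ for some $c>0$, some
$q\in(0,1)$ and all $k\ge1$. It is called \emph{arbitrarily slow} if every
nonnegative null sequence $\{a_k\}_{k=1}^\infty$ admits a point $x$ with
$\|T_\omega^kx-P_Mx\|\ge a_k$ for all $k\ge1$.

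For finite $r$ and equal weights, pointwise convergence is due to Lapidus
\cite{Lapidus} and Reich \cite{Reich}. By the work of Bauschke, Deutsch and
Hundal \cite{BDH,DH}, it is linear when $\sum_{i=1}^rM_i^\perp$ is closed and
arbitrarily slow otherwise. In the same setting, $\|T_\omega^k-P_M\|$ was
computed by Badea, Grivaux and M\"uller \cite{BGM} for $k=1$, and by Reich and
Zalas \cite{RZ17} for every $k$.

Reich and Zalas \cite{RZ} went on to treat arbitrary $r$ and $\omega$. Their
statements involve a weighted version of Pierra's product space \cite{Pierra},
namely the Hilbert space
\[
  \bH:=\Big\{\mathbf x=\{x_i\}_{i=1}^r\colon x_i\in\mathcal H,\
  \sum_{i=1}^r\omega_i\|x_i\|^2<\infty\Big\},\qquad
  \langle\mathbf x,\mathbf y\rangle_\omega:=\sum_{i=1}^r\omega_i\langle x_i,y_i\rangle,
\]
and its closed subspaces
\[
  \bC:=\{\mathbf x\in\bH\colon x_i\in M_i\text{ for all }i\},\qquad
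  \bD:=\big\{\{x\}_{i=1}^r\colon x\in\mathcal H\big\}.
\]
The cosine of the Friedrichs angle between these subspaces is
\begin{equation}\label{eq:cos}
  \cos_\omega(\bC,\bD):=\sup\left\{\langle\mathbf x,\mathbf y\rangle_\omega\colon
  \begin{array}{l}
    \mathbf x\in\bC\cap(\bC\cap\bD)^\perp,\ \|\mathbf x\|_\omega\le1,\\
    \mathbf y\in\bD\cap(\bC\cap\bD)^\perp,\ \|\mathbf y\|_\omega\le1
  \end{array}\right\}.
\end{equation}
The averaging operator $A_\omega\colon\bH\to\mathcal H$ is given by
$A_\omega\mathbf x:=\sum_{i=1}^r\omega_ix_i$; the series converges absolutely by
the Cauchy--Schwarz inequality. The main result of \cite{RZ} (Theorems 3.3 and
5.2 there) is the following.

\begin{theorem}[Dichotomy with Optimal Error Bound]\label{th:main}
For all $\omega\in\Omega_r$ and $k\ge1$,
\begin{equation}\label{eq:norm}
  \|T_\omega^k-P_M\|
  =\|(P_{\bD}P_{\bC}P_{\bD})^k-P_{\bC\cap\bD}\|_\omega
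  =\cos_\omega(\bC,\bD)^{2k}\le1 .
\end{equation}
Moreover, one and only one of the following alternatives occurs.
\begin{enumerate}[(i)]
\item For every $\omega\in\Omega_r$, the subspace $A_\omega(\bC^\perp)$ is closed
  and $T_\omega^k\to P_M$ linearly, with the optimal error bound
  $\|T_\omega^kx-P_Mx\|\le\cos_\omega(\bC,\bD)^{2k}\|x\|$.
\item For every $\omega\in\Omega_r$, the subspace $A_\omega(\bC^\perp)$ is not
  closed and $T_\omega^k\to P_M$ arbitrarily slowly.
\end{enumerate}
\end{theorem}

The proof in \cite{RZ} passes to the pair $\bC,\bD$ and applies the theory of two
subspaces. It relies on von Neumann's convergence theorem, the
Aronszajn--Kayalar--Weinert formula \cite{KW}, the characterization of closed
sums by the Friedrichs angle, a theorem on closed images of subspaces, and the
dichotomy of \cite{BDH,DH}. (For a recent short proof of the third item, see
\cite{BKM}.) That the alternative does not depend on $\omega$ requires a separate
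study of the cosine and of an auxiliary configuration constant
\cite[Lemmas 4.1--4.3, Remark 4.4 and Theorem 4.9]{RZ}.

Two further rates are derived in \cite[Theorems 5.3 and 5.4]{RZ}:
super-polynomial convergence on a dense subspace, from a theorem of Badea and
Seifert \cite{BS}, and the rate $k^{-1/2}$ on $A_\omega(\bC^\perp)$, from a
theorem of Borodin and Kopeck\'a \cite{BK}.

\subsection{Contribution and Organization of the Paper}

We prove Theorem \ref{th:main} without any of these results. The argument is
organized around the subspace
\begin{equation}
  L:=\operatorname{span}\bigcup_{i=1}^rM_i^\perp ,
\end{equation}
which consists of \emph{finite} sums even when $r=\infty$. We show that
\begin{equation}\label{eq:plan}
  \|T_\omega-P_M\|<1\ \Longrightarrow\ L\text{ is closed}\ \Longrightarrow\
  A_\omega(\bC^\perp)\text{ is closed}\ \Longrightarrow\ \|T_\omega-P_M\|<1 .
\end{equation}
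The first implication comes from a Neumann series and the second from an
inclusion. The third holds because orbits starting in $A_\omega(\bC^\perp)$ are
$O(k^{-1/2})$, whereas norm one produces slower orbits. Since $L$ does not involve
$\omega$, independence of the weights needs no further proof. We are not aware of
an earlier statement of the criterion in terms of $L$ for $r=\infty$.

The two estimates behind the third implication are proved in full, but they use
known ideas. The upper estimate combines a standard telescoping argument with a
duality step that Reich and Zalas used for cyclic projections
\cite[Lemma 4.1]{RZ23}. The lower estimate is a special case of M\"uller's theorem
on slow orbits \cite{Muller} (see also \cite{vN,DH}), a result applied to
projection methods in \cite{BGM}. We prove this case by a gliding hump with a
choice of signs, modelled on Sokal's proof of the uniform boundedness theorem
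\cite{Sokal}. The reduction of \eqref{eq:norm} to $k=1$ by self-adjointness is the
same as in \cite{RZ17,RZ}.

Section \ref{sec:prelim} collects a few identities. Formula \eqref{eq:norm} is
proved in Section \ref{sec:norm} and the dichotomy in Section \ref{sec:asym}.
Section \ref{sec:further}, which is not needed for Theorem \ref{th:main}, recovers
the remaining results of \cite[Section 5]{RZ}. The alternative formulas for the
cosine in \cite[Section 4]{RZ} are neither used nor reproved.

\section{Preliminaries}\label{sec:prelim}

Fix $\omega\in\Omega_r$ and write $T:=T_\omega$, $P_i:=P_{M_i}$ and $Q_i:=I-P_i$.
Then $I-T=\sum_i\omega_iQ_i$ and
\begin{equation}\label{eq:forms}
  \langle Tx,x\rangle=\sum_{i=1}^r\omega_i\|P_ix\|^2,\qquad
  \langle (I-T)x,x\rangle=\sum_{i=1}^r\omega_i\|Q_ix\|^2 .
\end{equation}
The operator $T$ is self-adjoint and nonnegative with $\|T\|\le1$, and hence so
are its powers. It fixes every point of $M$ and therefore maps $M^\perp$ into
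itself. With $S:=T|_{M^\perp}$, we have
\begin{equation}\label{eq:S}
  T^k-P_M=S^kP_{M^\perp}.
\end{equation}
We use two textbook identities, valid for every bounded, nonnegative and
self-adjoint operator:
\begin{equation}\label{eq:sa}
  \|S\|=\sup_{\|y\|\le1}\langle Sy,y\rangle,\qquad \|S^k\|=\|S\|^k .
\end{equation}

Each $\mathbf x\in\bH$ is the sum of $\{P_ix_i\}_{i=1}^r$, which lies in $\bC$,
and $\{Q_ix_i\}_{i=1}^r$, which is orthogonal to $\bC$. Thus
\begin{equation}\label{eq:PC}
  P_{\bC}\mathbf x=\{P_ix_i\}_{i=1}^r,\qquad
  \bC^\perp=\{\mathbf y\in\bH\colon y_i\in M_i^\perp\text{ for all }i\}.
\end{equation}
Since $M_i^\perp\subset M^\perp$ for all $i$ and $L^\perp=M$, it follows that
\begin{equation}\label{eq:sandwich}
  L\subset A_\omega(\bC^\perp)\subset M^\perp=\overline L .
\end{equation}
In particular, each of $L$ and $A_\omega(\bC^\perp)$ is closed if and only if it
equals $M^\perp$.

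\section{The Exact Norm Value}\label{sec:norm}

For a fixed $\mathbf y$, the best $\mathbf x$ in \eqref{eq:cos} is a multiple of
$P_{\bC}\mathbf y$. This is all that is needed to compute the cosine.

\begin{theorem}[Exact Norm Value]\label{th:norm}
For every $k\ge1$, each of the three quantities in \eqref{eq:norm} equals
$\|S\|^k$.
\end{theorem}

\begin{proof}
For the first quantity, combine \eqref{eq:S} and \eqref{eq:sa}.

The map $Jx:=\{x\}_{i=1}^r$ is a linear isometry of $\mathcal H$ into $\bH$ with
range $\bD$ and adjoint $J^*=A_\omega$, and $J(M)=\bC\cap\bD$. Hence
$P_{\bD}=JJ^*$ and $P_{\bC\cap\bD}=JP_MJ^*$, while $J^*P_{\bC}J=T$ by
\eqref{eq:PC}. As $J^*J=I$, the second quantity is
$\|J(T^k-P_M)J^*\|_\omega=\|T^k-P_M\|$.

The admissible vectors $\mathbf y$ in \eqref{eq:cos} are the vectors $Jy$ with
$y\in M^\perp$ and $\|y\|\le1$. Fix one of them and put
$\mathbf p:=P_{\bC}\mathbf y$. Both $\mathbf y$ and $\mathbf y-\mathbf p$ are
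orthogonal to $\bC\cap\bD$, so $\mathbf p\in\bC\cap(\bC\cap\bD)^\perp$. Since
$\langle\mathbf x,\mathbf y\rangle_\omega=\langle\mathbf x,\mathbf p\rangle_\omega$
for $\mathbf x\in\bC$, the supremum over the admissible $\mathbf x$ is
$\|\mathbf p\|_\omega$. By \eqref{eq:PC} and \eqref{eq:forms},
$\|\mathbf p\|_\omega^2=\langle Sy,y\rangle$. Taking the supremum over $y$ and
using \eqref{eq:sa}, we get $\cos_\omega(\bC,\bD)^2=\|S\|$.
\end{proof}

\section{Asymptotic Properties of the Iterates}\label{sec:asym}

We need one upper and one lower estimate for orbits. The upper one is
\cite[Theorem 5.4]{RZ} with an explicit constant.

\begin{lemma}[Polynomial Rate]\label{lem:poly}
If $y=A_\omega\mathbf y$ with $\mathbf y\in\bC^\perp$, then
\begin{equation}\label{eq:poly}
  \|T^ky\|\le\frac{\|\mathbf y\|_\omega}{\sqrt{2k+1}},\qquad k=0,1,2,\ldots.
\end{equation}
Consequently, $T^kx\to P_Mx$ for every $x\in\mathcal H$.
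\end{lemma}

\begin{proof}
Let $z\in\mathcal H$ and $d_j:=\langle T^j(I-T)z,z\rangle$. These numbers are
nonincreasing, because $d_j-d_{j+1}=\langle T^j(I-T)z,(I-T)z\rangle\ge0$. Hence
\[
  (2k+1)\,d_{2k}\le d_0+\dots+d_{2k}=\|z\|^2-\langle T^{2k+1}z,z\rangle\le\|z\|^2 .
\]
By \eqref{eq:forms}, $d_{2k}=\sum_i\omega_i\|Q_iT^kz\|^2$. Since $y_i=Q_iy_i$, the
Cauchy--Schwarz inequality gives
\[
  \langle T^ky,z\rangle=\sum_{i=1}^r\omega_i\langle y_i,Q_iT^kz\rangle
  \le\|\mathbf y\|_\omega\sqrt{d_{2k}}
  \le\frac{\|\mathbf y\|_\omega\|z\|}{\sqrt{2k+1}} .
\]
The choice $z=T^ky$ proves \eqref{eq:poly}. By \eqref{eq:sandwich}, the
contractions $S^k$ thus tend to zero pointwise on a dense subspace of $M^\perp$,
and so on all of $M^\perp$. The last assertion now follows from \eqref{eq:S}.
\end{proof}

\begin{lemma}[Slow Orbits]\label{lem:slow}
If $\|S\|=1$, then for every nonnegative null sequence $\{a_k\}_{k=1}^\infty$
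there is $x\in M^\perp$ with $\|S^kx\|\ge a_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
By scaling, we may assume that $a_k\le1$ for all $k$. Choose integers
$0=k_0<k_1<\cdots$ such that $a_k\le4^{-n}$ whenever $k>k_n$. By \eqref{eq:sa},
there are unit vectors $u_n\in M^\perp$ with $\|S^{k_n}u_n\|\ge\frac23$. Put
$v_0:=0$ and $v_n:=v_{n-1}\pm4^{-n}u_n$, where the sign is chosen so that
$\langle S^{k_n}v_{n-1},\pm S^{k_n}u_n\rangle\ge0$. Then
$\|S^{k_n}v_n\|\ge\frac23\,4^{-n}$, and $v:=\lim v_n$ satisfies
$\|v-v_n\|\le\frac13\,4^{-n}$. For $k_{n-1}<k\le k_n$, we obtain
\[
  \|S^kv\|\ge\|S^{k_n}v\|\ge\tfrac23\,4^{-n}-\tfrac13\,4^{-n}
  =\tfrac1{12}\,4^{-(n-1)}\ge\tfrac1{12}\,a_k .
\]
Take $x:=12v$.
\end{proof}

We can now establish \eqref{eq:plan}.

\begin{theorem}[Weight-free Criterion]\label{th:equiv}
For each $\omega\in\Omega_r$, conditions (a)--(d) below are equivalent:
\begin{enumerate}[(a)]
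\item $\|S\|<1$;
\item $M^\perp=M_1^\perp+\dots+M_n^\perp$ for some finite $n\le r$;
\item $L$ is closed;
\item $A_\omega(\bC^\perp)$ is closed.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Choose a finite $n\le r$ with $\|S\|+\sum_{i>n}\omega_i<1$,
and regard $V:=\sum_{i\le n}\omega_iQ_i$ as an operator on $M^\perp$. On this
space, $I-V=S+\sum_{i>n}\omega_iQ_i$ has norm less than one. So $V$ is invertible
by the Neumann series, and
\[
  M^\perp=V(M^\perp)\subset M_1^\perp+\dots+M_n^\perp\subset M^\perp .
\]

(b)$\Rightarrow$(c)$\Rightarrow$(d). Both implications are immediate from
\eqref{eq:sandwich}.

(d)$\Rightarrow$(a). If $\|S\|=1$, then Lemma \ref{lem:slow} gives $x\in M^\perp$
with $\|T^kx\|\ge k^{-1/4}$ for all $k\ge1$. By Lemma \ref{lem:poly},
$x\notin A_\omega(\bC^\perp)$. In view of \eqref{eq:sandwich}, this subspace is
not closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
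Formula \eqref{eq:norm} is Theorem \ref{th:norm}, and pointwise convergence is
part of Lemma \ref{lem:poly}. If $L$ is closed, then, for every $\omega$, Theorem
\ref{th:equiv} shows that $A_\omega(\bC^\perp)$ is closed and $\|S\|<1$. Theorem
\ref{th:norm} then gives (i); the bound is optimal because its constant is the
norm of $T_\omega^k-P_M$. If $L$ is not closed, then, for every $\omega$, the
subspace $A_\omega(\bC^\perp)$ is not closed and $\|S\|=1$. Lemma \ref{lem:slow}
and \eqref{eq:S} then give (ii). The two alternatives clearly exclude each other.
\end{proof}

\section{Further Consequences}\label{sec:further}

The next result contains \cite[Theorem 5.3]{RZ}. The idea of looking for starting
points in the ranges of all powers of $I-T$ comes from \cite{BS}. Here such points
are produced by an explicit infinite product.

\begin{theorem}[Super-polynomial Rate]
The points $y$ for which $k^p\|T^ky-P_My\|\to0$ for every $p>0$ form a dense
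linear subspace of $\mathcal H$.
\end{theorem}

\begin{proof}
These points form a linear subspace containing $M$, so it suffices to approximate
a given $x\in M^\perp$ within a given $\varepsilon>0$. Applying \eqref{eq:poly} to
$(I-T)z=A_\omega\{Q_iz\}_{i=1}^r$, we get $\|S^m(I-S)\|\le(2m+1)^{-1/2}$. Since
$I-S^l=(I-S)(I+\dots+S^{l-1})$ and $0\le S^l\le I$, it follows that
\begin{equation}\label{eq:factor}
  \|S^m(I-S^l)\|\le\frac{l}{\sqrt{2m+1}}\qquad\text{and}\qquad\|I-S^l\|\le1 .
\end{equation}
By Lemma \ref{lem:poly}, there are $l_j\ge1$ with
$\|S^{l_j}x\|\le2^{-j}\varepsilon$. Put $x_0:=x$ and $x_j:=(I-S^{l_j})x_{j-1}$.
The factors are commuting contractions, so $\|x_j-x_{j-1}\|\le2^{-j}\varepsilon$.
Hence $y:=\lim x_j$ exists in $M^\perp$ and $\|y-x\|\le\varepsilon$.

Given $n,k\ge1$, let $m:=\lfloor k/n\rfloor$. In $S^kx_j$ with $j\ge n$, pair one
copy of $S^m$ with each of the first $n$ factors, apply \eqref{eq:factor}, and let
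$j\to\infty$. This yields $\|S^ky\|\le l_1\cdots l_n\,(n/k)^{n/2}\|x\|$. As $n$ is
arbitrary, $y$ has the required property.
\end{proof}

Finally, \cite[Theorem 5.1]{RZ} lists three more conditions for linear
convergence, all phrased in $\bH$. They can be read off with the isometry $J$ of
Section \ref{sec:norm}.

\begin{proposition}
Conditions (a)--(d) of Theorem \ref{th:equiv} are also equivalent to each of the
following:
\begin{enumerate}
\item[(e)] $\|P_{\bD}P_{\bC}-P_{\bC\cap\bD}\|_\omega<1$;
\item[(f)] $\bC^\perp+\bD^\perp$ is closed;
\item[(g)] $\{\bC,\bD\}$ is linearly regular, that is, for some $\kappa>0$ and all
  $\mathbf x\in\bH$,
  \[
    d(\mathbf x,\bC\cap\bD)\le\kappa\max\{d(\mathbf x,\bC),d(\mathbf x,\bD)\}.
  \]
\end{enumerate}
\end{proposition}

\begin{proof}
The operator $G$ in (e) satisfies $GG^*=P_{\bD}P_{\bC}P_{\bD}-P_{\bC\cap\bD}$. By
Theorem \ref{th:norm}, $\|G\|_\omega^2=\|S\|$, and so (e)$\Leftrightarrow$(a).

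Since $\bD^\perp=\ker A_\omega$ and $A_\omega J=I$, we have
\[
  \bC^\perp+\bD^\perp=A_\omega^{-1}\big(A_\omega(\bC^\perp)\big),\qquad
  A_\omega(\bC^\perp)=J^{-1}\big(\bC^\perp+\bD^\perp\big).
\]
Each set is a preimage of the other under a continuous map, and so
(f)$\Leftrightarrow$(d).

For $x\in\mathcal H$ and $y:=P_{M^\perp}x$, we have $d(Jx,\bC\cap\bD)=\|y\|$ and,
by \eqref{eq:forms} and \eqref{eq:PC},
$d(Jx,\bC)^2=\|y\|^2-\langle Sy,y\rangle$. By \eqref{eq:sa}, condition (a) thus
says that the inequality in (g) holds on $\bD$ for some $\kappa$. Comparing
$\mathbf x$ with $P_{\bD}\mathbf x$ extends this inequality to $\bH$ with constant
$2\kappa+1$. Hence (g)$\Leftrightarrow$(a).
\end{proof}

\end{document}
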